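\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\eFA}{\varepsilon_{\mathrm{FA}}}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}

\title{Finite-Sample Convergence in Networked Average Reward MARL:\\
A Short Proof without Critic Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit decentralized actor-critic learning with linear critics in networked
average-reward Multi-Agent Reinforcement Learning (MARL). Zhang, Murthy, Shi and
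Wierman showed that this method reaches an approximate stationary point, and that
under strong entropy regularization its last iterate is approximately globally
optimal. We give a short, self-contained proof of both theorems under the same
assumptions. The proof never estimates the error of the critic iterates. We add a
small explicit correction to the actor parameter, which cancels the critic error
and the Markovian bias. The corrected parameter performs biased stochastic
gradient ascent, and both theorems follow from one ascent inequality. The bounds
also improve. The critic transient and the logarithmic factors disappear, and the
critic stepsize $\beta$ contributes $\beta^2$ in place of $\beta$.
\end{abstract}

\section{Introduction}

Cooperative MARL becomes intractable as agents are added, because the joint
state-action space grows exponentially. Network structure offers a way out. When
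an agent's influence decays exponentially with graph distance, each agent can
learn from its $k$-hop neighborhood at a cost that is exponentially small in $k$
\citep{qu2020,qu2022}.

For the average-reward objective, \citet{zmsw} recently gave finite-sample
guarantees for a decentralized actor-critic method with linear critics. Their
Theorem~4 bounds the policy gradient. Their Theorem~5 bounds the last-iterate
optimality gap when a sufficiently strong fixed-state entropy term is added.

To our knowledge, theirs is the only proof of these results. It follows the usual
plan for actor-critic methods \citep{wu2020,chen2023,zeng2024}. A Lyapunov
argument shows that the critic tracks a moving fixed point. A second argument
bounds the progress of the actor in terms of the tracking error. Each handles
Markovian sampling by freezing the parameters over a mixing window, and the two
recursions are then combined. Yet both theorems draw conclusions about the actor
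alone. This suggests a question:
\begin{center}
\emph{Can one prove that the actor converges without proving that the critic does?}
\end{center}

\paragraph{Our contributions.} We show that one can.
\begin{enumerate}
\item We replace critic tracking by an identity. The actor increment $\widehat g$
and the critic increment $\widehat h$ are both affine in the critic state $v$.
Hence, for a suitable matrix $R_\theta$, the stationary mean of
$\widehat g+R_\theta\widehat h$ does not depend on $v$ (Lemma~\ref{lem:cancel}).
\item We reduce the algorithm to a single recursion. With actor and critic
stepsizes $\alpha_t,\beta_t$, we study
\[
y_t=\theta_t+\frac{\alpha_t}{\beta_t}R_{\theta_t}v_t+\alpha_tu_t(X_t),
\]
where $u_t$ solves one Poisson equation. This sequence is a biased stochastic
gradient ascent that stays close to $\theta_t$ (Lemma~\ref{lem:drift}). We need
no critic Lyapunov function, no continuity of the critic's fixed point, no mixing
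window and no auxiliary chain.
\item We recover both theorems in both stepsize regimes
(Corollary~\ref{cor:recover}), with smaller error terms and a wider range of
schedules. For example, the best stationarity rate given by the fixed-stepsize
bound improves from $\widetilde O(T^{-2/5})$ to $O(T^{-1/2})$.
\end{enumerate}
Eliminating a fast variable through its own increments is a known device in
two-timescale stochastic approximation \citep{mp2006,han2024}, where it is
applied to a linearization at the limit point. Our observation is that here the
elimination is exact at every policy, so it can replace the analysis of the
critic altogether. Appendix~\ref{app:related} gives the origin of each ingredient.

\section{Preliminaries}

The model is that of \citet{qu2020} and \citet{zmsw}.

\subsection{Networked Average-Reward MDP}

Agents $1,\dots,n$ are the vertices of an undirected graph, and $N_i^k$ is the set
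of agents within distance $k$ of $i$. Agent $i$ has finite state and action spaces
$\mathcal S_i,\mathcal A_i$, a reward with $|r_i(s_i,a_i)|\le\bar r$, and a
softmax policy $\pi_{\theta_i}(a_i|s_i)\propto\exp\theta_i(s_i,a_i)$. For fixed
$\theta=(\theta_1,\dots,\theta_n)$, the global state-action pair $x=(s,a)$ is a
Markov chain with kernel
\[
P_\theta(x,x')=\prod_{i=1}^n\mathsf P_i(s_i'\mid s_{N_i^1},a_i)\,
\pi_{\theta_i}(a_i'|s_i').
\]
Under Assumptions~\ref{as:erg} and~\ref{as:mix} below, it has a unique stationary
law $\nu_\theta$ (a row vector) and a fundamental matrix
$Z_\theta:=\sum_{\ell\ge0}(P_\theta^\ell-\one\nu_\theta)$. We drop $\theta$ when
it is fixed, and write $\nu(f)=\sum_x\nu(x)f(x)$,
$\langle f,g\rangle_\nu=\nu(fg)$ and $\|f\|_\nu^2=\nu(f^2)$. Telescoping the
series gives
\begin{equation}\label{eq:poisson}
(I-P)Z=Z(I-P)=I-\one\nu .
\end{equation}
The local average rewards and $Q$ functions are $J_i=\nu(r_i)$ and $Q_i=Zr_i$.
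Their sums over $i$ are $J$ and $Q$.

The score is $S(x):=\nabla_\theta\sum_i\log\pi_{\theta_i}(a_i|s_i)$, with blocks
$S_i$. Under $\nu$, given the state, the actions are independent with laws
$\pi_{\theta_i}(\cdot|s_i)$. A score has mean zero, so
\begin{equation}\label{eq:score}
\nu(S_if)=0\quad\text{whenever $f$ does not depend on $a_i$.}
\end{equation}

\paragraph{Regularized objective.} Given probability vectors $\omega_i$ on
$\mathcal S_i$ and a weight $\iota\ge0$, set
\[
F:=J+\iota\mathcal H,\qquad
\mathcal H(\theta):=-\sum_{i,s_i,a_i}\omega_i(s_i)\,
\pi_{\theta_i}(a_i|s_i)\log\pi_{\theta_i}(a_i|s_i).
\]
The unregularized problem is the case $\iota=0$. The optimality gap is
$\Delta(\theta):=\sup_{\theta'}F(\theta')-F(\theta)$.

\subsection{The Exponential Decay Property}

Call a function of $x$ \emph{$i$-local} if it depends only on the states and
actions of the agents in $N_i^k$.

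\begin{definition}[\citealp{qu2020}]
Let $c>0$ and $\rho\in(0,1)$. The $(c,\rho)$ exponential decay property means that
$|Q_i(x)-Q_i(x')|\le c\rho^{k+1}$ for all $\theta,i,k$ and all $x,x'$ that agree
on $N_i^k$.
\end{definition}

\subsection{Linear Function Approximation}

Agent $i$ has an $i$-local feature map $\psi_i(x)\in\mathbb R^{d_i}$ with
$\|\psi_i(x)\|\le\bar\psi$. A \emph{projected Bellman fixed point} in a linear
space $V$ of functions is an $f\in V$ such that
\begin{equation}\label{eq:bellman}
\langle q,\;r_i-J_i-(I-P)f\rangle_\nu=0\qquad\text{for all }q\in V.
\end{equation}
This square linear system is solvable. Indeed, any $q$ in its left kernel has
$\langle q,(I-P)q\rangle_\nu=0$, so $q$ is constant by irreducibility, and hence
orthogonal to $r_i-J_i$.

For each $\theta$, fix any solution $\widehat Q_i$ in the space of all $i$-local
functions, and any solution $\psi_i^\top w_i^\star$ in the span of the features.
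Let $\Theta$ be a set that contains all actor iterates; the whole parameter space
is allowed. Define
\[
\eFA:=\max_i\sup_{\theta\in\Theta}
\|\psi_i^\top w_i^\star-\widehat Q_i\|_{\nu_\theta},
\qquad \varepsilon^2:=\eFA^2+\rho^{2(k+1)}.
\]
\citet{zmsw} define $\eFA$ with the supremum norm, which can only make it larger.

Finally, let $A_i:=\nu\big(\psi_i(\psi_i-P\psi_i)^\top\big)$, and let $E_i$ be the
orthogonal projection of $\mathbb R^{d_i}$ onto
$\operatorname{span}\{w:\psi_i^\top w\equiv1\}$. If there is no such $w$, then
$E_i=0$.

\section{Algorithm and Analysis}

We analyze Algorithm~1 of \citet{zmsw} without modification. The critic state
$v=(\mu_i,w_i)_{i\le n}$ collects the average-reward estimates and the critic
weights. The increments of agent $i$ are
\begin{align*}
\widehat g_i(\theta,v,x)&:=S_i(x)\sum_{j\in N_i^k}\psi_j(x)^\top w_j,\\
\widehat h_i(v,x,x')&:=\Big(c_{ss}\big(r_i(x)-\mu_i\big),\;\;
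\psi_i(x)\big[r_i(x)-\mu_i+(\psi_i(x')-\psi_i(x))^\top w_i\big]\Big),
\end{align*}
where $c_{ss}>0$. From given $(\theta_0,v_0)$ and an arbitrary $X_0$, the
algorithm repeats
\begin{equation}\label{eq:alg}
\begin{aligned}
X_{t+1}&\sim P_{\theta_t}(X_t,\cdot),\\
v_{t+1}&=v_t+\beta_t\widehat h(v_t,X_t,X_{t+1}),\\
\theta_{t+1}&=\theta_t+\alpha_t\big[\widehat g(\theta_t,v_t,X_t)
+\iota\nabla\mathcal H(\theta_t)\big].
\end{aligned}
\end{equation}
\emph{Fixed stepsizes} are $\alpha_t=\alpha\in(0,1]$ and
$\beta_t=\beta\in(0,\min\{1,1/c_{ss}\}]$. \emph{Diminishing stepsizes} are
$\alpha_t=\alpha_0(t+1)^{-\fa}$ and $\beta_t=\beta_0(t+1)^{-\fb}$, with
$\alpha_0,\beta_0>0$ and $0<\fb<\fa<1$. For the latter we put
\[
\sigma:=\min\{\fa,\;2\fb,\;2(\fa-\fb)\}.
\]
The following four assumptions are in force throughout.

\begin{assumption}[Ergodicity and critic gap]\label{as:erg}
Each $P_\theta$ is irreducible and aperiodic. There is $\lambda>0$ such that
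$w^\top A_iw\ge\lambda\|w\|^2$ for all $i$, all $\theta\in\Theta$ and all
$w\in\ker E_i$.
\end{assumption}

\begin{assumption}[Uniform mixing]\label{as:mix}
For some $m_\mix<\infty$ and $\rho_\mix\in(0,1)$, we have
$d_{\rm TV}(P_\theta^\ell(x,\cdot),\nu_\theta)\le m_\mix\rho_\mix^\ell$ for all
$\theta$, $x$ and $\ell\ge0$.
\end{assumption}

\begin{assumption}[Bounded critic iterates]\label{as:bdd}
The weights generated by \eqref{eq:alg} satisfy $\|w_i^t\|\le W$ for all $i,t$.
\end{assumption}

\begin{assumption}[Spatial decay]\label{as:decay}
The $(c,\rho)$ exponential decay property holds.
\end{assumption}

\begin{remark}
Assumptions~1--4 of \citet{zmsw} imply these, with $\lambda=\Delta_{\min}^\chi$ in
their notation. The letter $C$ denotes a constant that may change from line to
line. It depends only on $n$, the sizes of the local spaces, $\bar r$, $\bar\psi$,
$c$, $c_{ss}$, $\lambda$, $m_\mix$, $\rho_\mix$, $W$, $\iota$, the initial
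$\mu_i$, and the parameters of a diminishing schedule. Given these, it does not
depend on $T$, $k$, $\eFA$, or the fixed stepsizes $\alpha,\beta$. Unmarked norms
are Euclidean norms and their operator norms.
\end{remark}

\subsection{Analysis of the Critic}

We need two facts about the critic, and neither involves its iterates. Write
$\E_\theta$ for the expectation over $X\sim\nu_\theta$ and
$X'\sim P_\theta(X,\cdot)$, and let
\[
g^\star(\theta):=\sum_{j=1}^n\nu\big(S\,\psi_j^\top w_j^\star\big).
\]
This is the mean actor direction when every critic sits at its fixed point. Call a
vector- or matrix-valued function \emph{regular} if it is bounded by $C$ and
$C$-Lipschitz.

\begin{lemma}[Critic cancellation]\label{lem:cancel}
There is a matrix $R_\theta$, regular in $\theta\in\Theta$, such that for
\emph{every} critic state $v$,
\[
\E_\theta\big[\widehat g(\theta,v,X)+R_\theta\widehat h(v,X,X')\big]
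=g^\star(\theta).
\]
\end{lemma}

\begin{lemma}[Approximation floor]\label{lem:floor}
For all $\theta\in\Theta$, we have
$\|g^\star(\theta)-\nabla J(\theta)\|\le C\varepsilon$.
\end{lemma}

Lemma~\ref{lem:cancel} says that a critic which biases the actor must itself be
drifting, and that the bias is a linear image of the drift. A bounded critic
cannot drift in one direction for long. The bias therefore telescopes.

\subsection{Analysis of the Actor without Regularization}

The next lemma makes this precise, for every $\iota\ge0$. Put
\[
\gamma_t:=\alpha_t/\beta_t,\qquad
\mathcal E_t:=\alpha_t+\beta_t^2+\gamma_t^2+\varepsilon^2 .
\]

\begin{lemma}[Drift of the shifted actor]\label{lem:drift}
There are random vectors $y_t$ with $\|y_t-\theta_t\|\le C\gamma_t$ such that, for
all $t\ge0$,
\begin{equation}\label{eq:drift}
\E F(y_{t+1})\ge\E F(y_t)+\tfrac34\alpha_t\,\E\|\nabla F(\theta_t)\|^2
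-C\alpha_t\mathcal E_t .
\end{equation}
\end{lemma}

Summing \eqref{eq:drift} gives the first theorem.

\begin{theorem}[Unregularized convergence]\label{thm:unreg}
Let $\iota=0$ and let Assumptions~\ref{as:erg}--\ref{as:decay} hold.
\begin{enumerate}
\item \textbf{Fixed stepsizes.} For all $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla J(\theta_t)\|^2\le
C\Big(\frac1{\alpha T}+\alpha+\beta^2+\frac{\alpha^2}{\beta^2}
+\eFA^2+\rho^{2(k+1)}\Big).
\]
\item \textbf{Diminishing stepsizes.} If $\fa+\sigma>1$, then for all
$T>t_0\ge0$,
\[
\min_{t_0\le t<T}\E\|\nabla J(\theta_t)\|^2\le
C\Big((t_0+1)\,T^{-(1-\fa)}+\eFA^2+\rho^{2(k+1)}\Big).
\]
\end{enumerate}
\end{theorem}

With $\alpha=T^{-1/2}$ and $\beta=T^{-1/4}$, the first bound is
$C(T^{-1/2}+\varepsilon^2)$.

\subsection{Analysis of the Actor with Regularization}

As in \citet{zmsw}, the regularized result has two more hypotheses.

\begin{assumption}[Uniform exploration]\label{as:explore}
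For some $\delta\in(0,1)$, every iterate satisfies
$\pi_{\theta_i^t}(a_i|s_i)\ge\delta$ for all $i,s_i,a_i$.
\end{assumption}

\begin{assumption}[Positive entropy weights]\label{as:weights}
$\omega_{\min}:=\min_{i,s_i}\omega_i(s_i)>0$.
\end{assumption}

Define
\[
K:=\frac{2m_\mix}{1-\rho_\mix},\qquad N:=\sum_i|\mathcal A_i|,\qquad
\overline L_J:=n\bar rNK(1+2K),\qquad
\eta:=\delta^2(\iota\omega_{\min}-\overline L_J).
\]

\begin{lemma}[Polyak--\L{}ojasiewicz inequality]\label{lem:pl}
If $\iota>\overline L_J/\omega_{\min}$ and all local action probabilities at
$\theta$ are at least $\delta$, then $\|\nabla F(\theta)\|^2\ge2\eta\Delta(\theta)$.
\end{lemma}

\begin{theorem}[Regularized global convergence]\label{thm:reg}
Let $\iota>\overline L_J/\omega_{\min}$ and let
Assumptions~\ref{as:erg}--\ref{as:weights} hold.
\begin{enumerate}
\item \textbf{Fixed stepsizes.} If $\alpha\le1/\eta$, then for all $T\ge1$,
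\[
\E\Delta(\theta_T)\le\frac94e^{-\eta\alpha T}\Delta(\theta_0)
+\frac C\eta\Big(\alpha+\beta^2+\frac{\alpha^2}{\beta^2}
+\eFA^2+\rho^{2(k+1)}\Big).
\]
\item \textbf{Diminishing stepsizes.} There is $T_1$, depending only on $\eta$ and
the schedule, such that for all $T\ge T_1$,
\[
\E\Delta(\theta_T)\le\frac C\eta\Big(T^{-\sigma}+\eFA^2+\rho^{2(k+1)}\Big).
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch.} By smoothness, each of $\Delta(y_t)$ and
$\Delta(\theta_t)$ is at most $3/2$ times the other plus $C\gamma_t^2$.
Lemma~\ref{lem:pl} then turns \eqref{eq:drift} into a contraction for
$\E\Delta(y_t)$ with factor $1-\eta\alpha_t$. The details are in
Appendix~\ref{app:reg}.

\medskip
The choice $\fb=\fa/2$ gives the rate $T^{-\fa}$ for any $\fa<1$. To compare with
the original statements, let $\Pi_0$ be any set of product softmax policies that
contains all the iterates, and let $\Delta_t^0:=\sup_{\Pi_0}F-F(\theta_t)$. Also
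let
\[
f(\alpha,\beta):=\beta\log\frac1{\max\{\alpha,\beta\}}
+\alpha\log^2\frac1{\max\{\alpha,\beta\}}+\frac{\alpha^2}{\beta^2}.
\]

\begin{corollary}[Theorems~4 and~5 of \citealp{zmsw}]\label{cor:recover}
Take fixed stepsizes at most $e^{-1}$ in (a) and (c). Under the hypotheses of
Theorem~\ref{thm:unreg}:
\begin{enumerate}
\item[(a)] $T^{-1}\sum_{t<T}\E\|\nabla J(\theta_t)\|^2
=O\big(1/(\alpha T)+f(\alpha,\beta)+\varepsilon^2\big)$.
\item[(b)] If $\frac12<\fb<1$ and $\frac{1+\fb}2<\fa<1$, then
$\min_{t_0\le t<T}\E\|\nabla J(\theta_t)\|^2=O(T^{-(1-\fa)}+\varepsilon^2)$ for
each fixed $t_0$.
\end{enumerate}
Under the hypotheses of Theorem~\ref{thm:reg}:
\begin{enumerate}
\item[(c)] If $\alpha\le1/\eta$, then $\E\Delta_T^0=
O\big(e^{-\eta\alpha T}\Delta_0^0+\eta^{-1}[f(\alpha,\beta)+\varepsilon^2]\big)$.
\item[(d)] If $\fb=\frac12+\mathfrak c$ and $\fa=\frac34+\mathfrak c$ with
$0<\mathfrak c<\frac14$, then
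$\E\Delta_T^0=O\big(\eta^{-1}[T^{-1/2}+\varepsilon^2]\big)$.
\end{enumerate}
The hidden constants do not depend on $T$, $k$, $\eFA$, or the fixed stepsizes.
\end{corollary}

The original bounds are these with nonnegative terms added: $1/(\beta T)$ in (a),
a critic transient in (c), and an initial-gap term in (d), where $T^{-1/2}$ also
carries a factor $\log T$. The original Theorem~5 asserts that some finite
$\overline L_J$ works. Our value is half the closed-form upper bound in the
appendix of that paper.

\paragraph{Limitations and Future Work.} Like the original theorems, ours take
Assumptions~\ref{as:bdd} and~\ref{as:explore} as hypotheses on the unprojected
recursion \eqref{eq:alg}. The improved rates hold for the stepsizes at which these
hypotheses do. Enforcing Assumption~\ref{as:bdd} by a projection would change the
critic increment, and our proof does not cover that variant. Nor does it bound the
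critic's own error, which \citet{zmsw} do. It would be useful to replace
Assumption~\ref{as:bdd} by a moment bound derived from the dynamics.

\appendix
\section*{Appendix}

\paragraph{Proof map.} Appendix~\ref{app:unreg} proves
Lemmas~\ref{lem:cancel}--\ref{lem:drift} and Theorem~\ref{thm:unreg}.
Appendix~\ref{app:reg} proves Lemma~\ref{lem:pl}, Theorem~\ref{thm:reg} and
Corollary~\ref{cor:recover}. Both use Lemma~\ref{lem:aux} in
Appendix~\ref{app:aux}, which collects elementary consequences of mixing and
depends on no other lemma. No proof invokes a result from the cited literature.

\section{Related Work}\label{app:related}

\paragraph{Networked multi-agent reinforcement learning.} Exponential decay, and
the use of \eqref{eq:score} to discard distant critics, come from
\citet{qu2020,qu2022}. The algorithm, the assumptions and the statements reproved
here are due to \citet{zmsw}. So is the idea behind Lemma~\ref{lem:pl}, namely
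that strong entropy dominates the curvature of $J$ in the policy tables. We only
shorten its proof. Their Lemma~4 bounds the error of $\widehat Q_i$ through a
policy-dependent gap for the tabular features. Our Lemma~\ref{lem:floor} uses
mixing instead, which makes the constant uniform in $\theta$ and $k$.

\paragraph{Average-reward reinforcement learning.} \citet{wu2020} and
\citet{chen2023} analyze single-agent actor-critic through critic tracking. The
latter obtain the rate $\widetilde O(T^{-1/2})$ with single-timescale stepsizes.
The proof of Lemma~\ref{lem:floor} is a Galerkin orthogonality argument in the
style of C\'ea's lemma, combined with the nonexpansiveness of $P$ in $L^2(\nu)$ as
used by \citet{tvr1999}. The perturbation identity \eqref{eq:perturb} goes back to
\citet{schweitzer1968}.

\paragraph{Stochastic approximation.} The closest precedent for our method is
\citet[eq.~(13)]{mp2006}. They solve the linearized fast recursion for the fast
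error and substitute the result into the slow recursion. \citet{han2024} remove
the leading effect of the fast iterate by an auxiliary sequence, as we do. Both
papers prove limit theorems near a stable equilibrium, and both use bounds on the
fast error to control nonlinear remainders. For related decoupling results, see
\citet{kt2004} and \citet{kaledin2020} in the linear case and \citet{han2026} in
the nonlinear case. \citet{sarkar2026} use bias correction to accelerate
two-timescale methods; our correction appears only in the analysis. Treating
Markovian noise by the Poisson equation is classical \citep{bmp1990,karimi2019}.
Analyzing a nearby virtual sequence \citep{mania2017} and the ascent inequality
for biased gradients \citep{as2020} are also standard.

\section{Convergence Proof without Regularization}\label{app:unreg}

Sums and products of regular functions are regular. The inverse of a regular
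matrix $M$ is regular whenever it is bounded by $C$, because
$M'^{-1}-M^{-1}=M'^{-1}(M-M')M^{-1}$. We use these rules freely.

\subsection{Eliminating the Critic}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Let $B_j:=\nu(S\psi_j^\top)$. If $j\notin N_i^k$, then $\psi_j$ does not depend on
$a_i$, so the $i$th block of $B_j$ vanishes by \eqref{eq:score}. This gives the
first identity below. Equation \eqref{eq:bellman} reads
$A_jw_j^\star=\nu(\psi_j(r_j-J_j))$, which gives the second:
\begin{equation}\label{eq:means}
\E_\theta\widehat g=\sum_{j=1}^nB_jw_j,\qquad
\E_\theta\widehat h_j=\Big(c_{ss}(J_j-\mu_j),\;\;
\nu(\psi_j)(J_j-\mu_j)+A_j(w_j^\star-w_j)\Big).
\end{equation}
Vectors in the range of $E_j$ represent constant functions, so
$A_jE_j=E_jA_j=0$ and $B_jE_j=0$. By Assumption~\ref{as:erg},
$w^\top(A_j+E_j)w\ge\min\{\lambda,1\}\|w\|^2$ for every $w$. Hence
$M_j:=B_j(A_j+E_j)^{-1}$ exists, and it is regular by Lemma~\ref{lem:aux}. Since
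$A_j=(A_j+E_j)(I-E_j)$, we have $M_jA_j=B_j(I-E_j)=B_j$. Define
\[
R_\theta v:=\sum_{j=1}^nM_j\big(w_j-c_{ss}^{-1}\nu(\psi_j)\mu_j\big).
\]
Then $R_\theta$ is regular, and \eqref{eq:means} gives
$R_\theta\E_\theta\widehat h=\sum_jB_j(w_j^\star-w_j)=g^\star-\E_\theta\widehat g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
Fix $j$, and put $f_j:=\widehat Q_j-Q_j$ and $\zeta:=(I-P)f_j$. Since
$(I-P)Q_j=r_j-J_j$, equation \eqref{eq:bellman} says that $\zeta$ is orthogonal to
every $j$-local function. Freezing the coordinates outside $N_j^k$ in $Q_j$
produces a $j$-local $q$ with $\|q-Q_j\|_\infty\le c\rho^{k+1}$.

By Jensen's inequality, $\|f_j-\zeta\|_\nu=\|Pf_j\|_\nu\le\|f_j\|_\nu$. Square
this, and use that $\widehat Q_j-q$ is $j$-local:
\[
\|\zeta\|_\nu^2\le2\langle f_j,\zeta\rangle_\nu
=2\langle q-Q_j,\zeta\rangle_\nu\le2c\rho^{k+1}\|\zeta\|_\nu .
\]
By \eqref{eq:poisson} we have $f_j-\nu(f_j)=Z\zeta$, so Lemma~\ref{lem:aux} gives
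$\|f_j-\nu(f_j)\|_\nu\le C\rho^{k+1}$. Finally, $\nabla J=\sum_j\nu(SQ_j)$ and
$\nu(S)=0$, so
\[
g^\star-\nabla J=\sum_{j=1}^n\nu\Big(S\big[(\psi_j^\top w_j^\star-\widehat Q_j)
+(f_j-\nu(f_j))\big]\Big).
\]
The score is bounded, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Convergence of the Actor}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
\emph{Sizes of the steps.} In both regimes the sequences
$\alpha_t,\beta_t,\gamma_t$ are nonincreasing, and $\alpha_t,\beta_t\le C$. In
particular $\alpha_t\le C\gamma_t$. Moreover,
\begin{equation}\label{eq:steps}
\alpha_t-\alpha_{t+1}\le C\alpha_t^2,\qquad
\gamma_t-\gamma_{t+1}\le C\alpha_t\gamma_t .
\end{equation}
This is trivial for fixed stepsizes. For diminishing ones, each sequence loses at
most the fraction $1/(t+1)\le\alpha_t/\alpha_0$ of its value at step $t$.

When $c_{ss}\beta_t\le1$, the new $\mu_i$ is a convex combination of the old one
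and a reward. This condition fails for at most $C$ initial steps. Together with
Assumption~\ref{as:bdd}, this shows that $v_t$ stays in a ball of radius $C$.
Therefore $\|\theta_{t+1}-\theta_t\|\le C\alpha_t$ and
$\|v_{t+1}-v_t\|\le C\beta_t$.

\emph{The shift.} For $\theta\in\Theta$ and $v$ in that ball, define
\[
\Phi_{\theta,v}(x,x'):=\widehat g(\theta,v,x)+R_\theta\widehat h(v,x,x'),\qquad
\varphi_{\theta,v}(x):=\sum_{x'}P_\theta(x,x')\Phi_{\theta,v}(x,x'),
\]
and let $u_{\theta,v}:=Z_\theta\varphi_{\theta,v}$, with $Z_\theta$ applied to each
coordinate. All three are regular in $(\theta,v)$. Lemma~\ref{lem:cancel} says
that $\nu_\theta(\varphi_{\theta,v})=g^\star(\theta)$, so \eqref{eq:poisson} gives
\begin{equation}\label{eq:key}
\varphi_{\theta,v}+P_\theta u_{\theta,v}-u_{\theta,v}\equiv g^\star(\theta).
\end{equation}
Let a subscript $t$ on $R,\Phi,u$ denote evaluation at $(\theta_t,v_t)$, and set
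\[
y_t:=\theta_t+\gamma_tR_tv_t+\alpha_tu_t(X_t).
\]
Then $\|y_t-\theta_t\|\le C\gamma_t$. The variables $\theta_t,v_t,y_t$ are
measurable with respect to the $\sigma$-field $\mathcal F_t$ generated by
$X_0,\dots,X_t$.

Since $\gamma_t\beta_t=\alpha_t$, the updates \eqref{eq:alg} give
$y_{t+1}=y_t+\alpha_tG_t$, where
\begin{align*}
G_t&:=\iota\nabla\mathcal H(\theta_t)
+\big[\Phi_t(X_t,X_{t+1})+u_t(X_{t+1})-u_t(X_t)\big]+b_t,\\
\alpha_tb_t&:=(\gamma_{t+1}R_{t+1}-\gamma_tR_t)v_{t+1}
+(\alpha_{t+1}u_{t+1}-\alpha_tu_t)(X_{t+1}).
\end{align*}
By regularity and \eqref{eq:steps}, the two terms of $\alpha_tb_t$ have norms at
most $C\alpha_t\gamma_t$ and $C\alpha_t(\alpha_t+\beta_t)$. Thus
$\|b_t\|\le C(\gamma_t+\beta_t)$. The bracket in $G_t$ is bounded by $C$, and by
\eqref{eq:key} its conditional mean given $\mathcal F_t$ is exactly
$g^\star(\theta_t)$. With Lemma~\ref{lem:floor} we obtain
\begin{equation}\label{eq:sgd}
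\big\|\E[G_t|\mathcal F_t]-\nabla F(\theta_t)\big\|
\le C(\gamma_t+\beta_t+\varepsilon),\qquad \|G_t\|\le C(1+\gamma_t).
\end{equation}

\emph{The ascent step.} By Lemma~\ref{lem:aux}, $\nabla F$ is $C$-Lipschitz. Hence
\[
\E[F(y_{t+1})|\mathcal F_t]\ge F(y_t)
+\alpha_t\big\langle\nabla F(y_t),\E[G_t|\mathcal F_t]\big\rangle
-C\alpha_t^2(1+\gamma_t)^2,
\]
and $\alpha_t^2(1+\gamma_t)^2\le C\alpha_t\mathcal E_t$. Let
$g:=\nabla F(\theta_t)$. The two vectors in the inner product are $g+e_1$ and
$g+e_2$, where $\|e_1\|\le C\gamma_t$ and $e_2$ is bounded in \eqref{eq:sgd}. By
Young's inequality,
\[
\langle g+e_1,g+e_2\rangle\ge\tfrac34\|g\|^2-\|e_1+e_2\|^2-\|e_1\|\|e_2\|
\ge\tfrac34\|g\|^2-C\mathcal E_t .
\]
Taking expectations proves \eqref{eq:drift}.
\end{proof}

\subsection{Overall Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:unreg}]
Here $F=J$ and $|J|\le n\bar r$. Summing \eqref{eq:drift} gives
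\[
\sum_{t=t_0}^{T-1}\alpha_t\E\|\nabla J(\theta_t)\|^2
\le C+C\sum_{t=t_0}^{T-1}\alpha_t\mathcal E_t .
\]
For fixed stepsizes, take $t_0=0$ and divide by $\alpha T$. For diminishing
stepsizes, $\alpha_t(\mathcal E_t-\varepsilon^2)\le C(t+1)^{-\fa-\sigma}$ is
summable. Divide by
$\sum_{t=t_0}^{T-1}\alpha_t\ge\alpha_0(T-t_0)T^{-\fa}\ge\alpha_0T^{1-\fa}/(t_0+1)$,
and bound the minimum by the weighted average.
\end{proof}

\section{Convergence Proof with Regularization}\label{app:reg}

\subsection{The Polyak--\L{}ojasiewicz Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:pl}]
Let $\theta'$ be arbitrary, and let primes denote quantities at $\theta'$. Let
$\pi$ be the vector of all local probabilities $\pi_{\theta_i}(a_i|s_i)$, and put
$\xi:=\pi'-\pi$. Along the segment $\pi+\tau\xi$, $0\le\tau\le1$, every local
policy is a probability vector. The product rule therefore bounds the maximum
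row-sum norm $\|\cdot\|_\infty$ of the first $\tau$-derivative of the kernel by
\[
\max_s\sum_i\|\xi_i(s_i,\cdot)\|_1\le\sqrt N\,\|\xi\|,
\]
and that of the second derivative by $N\|\xi\|^2$. Write $\dot P[\xi]$ for the
first derivative at $\tau=0$, which is linear in $\xi$. Then
\[
\|P'-P\|_\infty^2\le N\|\xi\|^2,\qquad
\|P'-P-\dot P[\xi]\|_\infty\le\tfrac12N\|\xi\|^2 .
\]
Applying \eqref{eq:perturb} twice gives
\[
J'-J=\nu'(P'-P)Q=\nu(P'-P)Q+\nu'(P'-P)Z(P'-P)Q .
\]
Since $\|Z\|_\infty\le K$ and $\|Q\|_\infty\le n\bar rK$, it follows that
\[
\big|J'-J-\nu\dot P[\xi]Q\big|\le\tfrac12\overline L_J\|\xi\|^2 .
\]
In particular, $J$ is differentiable in $\pi$ along the product of simplices. The
Hessian of $\mathcal H$ in $\pi$ is diagonal, with entries
$-\omega_i(s_i)/\pi_i(a_i|s_i)\le-\omega_{\min}$. Let $p$ be the gradient of $F$ in
$\pi$, and let $\kappa:=\iota\omega_{\min}-\overline L_J>0$. We conclude that
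\begin{equation}\label{eq:concave}
F(\theta')-F(\theta)\le\langle p,\xi\rangle-\frac\kappa2\|\xi\|^2
\le\frac{\|p\|^2}{2\kappa}.
\end{equation}
Each block $\xi_i(s_i,\cdot)$ sums to zero, so we may add any constant to each
block of $p$. Choose these constants so that
$\sum_{a_i}\pi_i(a_i|s_i)p_i(s_i,a_i)=0$. The softmax chain rule then reads
\[
\frac{\partial F}{\partial\theta_i(s_i,a_i)}=\pi_i(a_i|s_i)\,p_i(s_i,a_i),
\]
so $\|\nabla F(\theta)\|\ge\delta\|p\|$. Take the supremum over $\theta'$ in
\eqref{eq:concave} and use $\eta=\delta^2\kappa$.
\end{proof}

\subsection{Overall Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $L\le C$ be a positive Lipschitz constant of $\nabla F$. The step from $y$ to
$y+\nabla F(y)/L$ increases $F$ by at least $\|\nabla F(y)\|^2/(2L)$, so
$\|\nabla F(y)\|^2\le2L\Delta(y)$. Hence, for all $y,y'$,
\begin{equation}\label{eq:transfer}
\Delta(y')\le\Delta(y)+\sqrt{2L\Delta(y)}\,\|y'-y\|+\tfrac L2\|y'-y\|^2
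\le\tfrac32\Delta(y)+\tfrac32L\|y'-y\|^2 .
\end{equation}
Note that $\eta\le\iota\le C$. By Lemma~\ref{lem:pl} and \eqref{eq:transfer},
\[
\tfrac34\|\nabla F(\theta_t)\|^2\ge\tfrac32\eta\Delta(\theta_t)
\ge\eta\Delta(y_t)-C\gamma_t^2 .
\]
So \eqref{eq:drift} becomes
\[
\E\Delta(y_{t+1})\le(1-\eta\alpha_t)\E\Delta(y_t)+C\alpha_t\mathcal E_t .
\]
Fix $t_0<T$ with $\eta\alpha_{t_0}\le1$. For $t\ge t_0$ we have
$\mathcal E_t\le\mathcal E_{t_0}$. Thus
$z_t:=\E\Delta(y_t)-C\mathcal E_{t_0}/\eta$ satisfies
$z_{t+1}\le(1-\eta\alpha_t)z_t$. Iterate this inequality, and apply
\eqref{eq:transfer} at times $t_0$ and $T$:
\[
\E\Delta(\theta_T)\le\frac94\exp\Big(-\eta\sum_{t=t_0}^{T-1}\alpha_t\Big)
\E\Delta(\theta_{t_0})+\frac{C\mathcal E_{t_0}}\eta .
\]
For fixed stepsizes, take $t_0=0$. For diminishing stepsizes, take
$t_0=\lfloor T/2\rfloor$. Then $\mathcal E_{t_0}\le CT^{-\sigma}+\varepsilon^2$.
Since $F$ is bounded, the first term is at most $C\exp(-\eta\alpha_0T^{1-\fa}/2)$.
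Choose $T_1$ so that, for all $T\ge T_1$, this exponential is at most
$T^{-\sigma}$ and $\eta\alpha_{t_0}\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recover}]
For $\alpha,\beta\le e^{-1}$ we have
$\alpha+\beta^2+\alpha^2/\beta^2\le f(\alpha,\beta)$, which gives (a). In (b), each
of $\fa$, $2\fb$ and $2(\fa-\fb)$ exceeds $1-\fb>1-\fa$. So $\fa+\sigma>1$, and
Theorem~\ref{thm:unreg} applies.

For (c) and (d), let $D:=\sup F-\sup_{\Pi_0}F\ge0$. Then
$\Delta(\theta_t)=\Delta_t^0+D$, and $\Delta_t^0\ge0$ because the iterates lie in
$\Pi_0$. Thus $D\le\E\Delta(\theta_T)$ for every $T$. For fixed stepsizes, letting
$T\to\infty$ in Theorem~\ref{thm:reg} gives
$D\le C\eta^{-1}[f(\alpha,\beta)+\varepsilon^2]$. Substituting
$\Delta(\theta_0)=\Delta_0^0+D$ and $\Delta_T^0\le\Delta(\theta_T)$ into the same
theorem proves (c). In (d) we have $\sigma=1/2$, so the claim holds for
$T\ge T_1$. Since $F$ is bounded, enlarging the constant covers $T<T_1$.
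\end{proof}

\section{Auxiliary Lemma}\label{app:aux}

\begin{lemma}[Consequences of mixing]\label{lem:aux}
Under Assumption~\ref{as:mix}, the following hold on the whole parameter space.
\begin{enumerate}
\item $\|Z\|_\infty\le K$, and $\|Zf\|_\nu\le C\|f\|_\nu$ for every $f$.
\item For any $\theta,\theta'$, with primes denoting quantities at $\theta'$,
\begin{equation}\label{eq:perturb}
\nu'-\nu=\nu'(P'-P)Z .
\end{equation}
\item $\nabla J=\nu(SQ)$, and $S$, $P$, $\nu$, $Z$, $\nabla J$ and
$\nabla\mathcal H$ are regular in $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each row of $P^\ell-\one\nu$ has absolute sum at most $2m_\mix\rho_\mix^\ell$.
Summing over $\ell$ gives the first bound. By the Cauchy--Schwarz inequality,
\[
\big((P^\ell-\one\nu)f\big)(x)^2\le2m_\mix\rho_\mix^\ell
\sum_{x'}\big(P^\ell(x,x')+\nu(x')\big)f(x')^2 .
\]
Averaging over $x\sim\nu$ gives
$\|(P^\ell-\one\nu)f\|_\nu^2\le4m_\mix\rho_\mix^\ell\|f\|_\nu^2$. Take square roots
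and sum over $\ell$.

(2) Since $\nu'P'=\nu'$, equation \eqref{eq:poisson} gives
$\nu'(P'-P)Z=\nu'(I-P)Z=\nu'-\nu$.

(3) Within one softmax block,
$\partial\log\pi_b/\partial\theta_a=\one\{a=b\}-\pi_a$. Hence the polynomials in
the bounded quantities $\pi_b$ and $\pi_b\log\pi_b$ are closed under
differentiation in $\theta$. They include $\mathcal H$ and the entries of $S$ and
$P$, so $\nabla\mathcal H$, $S$ and $P$ are regular. By (1) and (2), $\nu$ is
regular. So is $Z$, because $Z+\one\nu$ is the bounded inverse of the regular
matrix $I-P+\one\nu$.

Applying \eqref{eq:perturb} to the total reward gives $J'-J=\nu'(P'-P)Q$. Let
$\theta'\to\theta$ and use $\nabla_\theta P(x,x')=P(x,x')S(x')$:
\[
\nabla J=\sum_{x,x'}\nu(x)P(x,x')S(x')Q(x')=\nu(SQ).
\]
This is a sum of products of regular functions, and is therefore regular.
\end{proof}

\end{document}
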